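# Questions and Products Can Be Near-Perfect Complements: Sharp Limits in the Solicit-Then-Suggest Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the solicit-then-suggest model of Cao and Hu (2026), a shopping agent asks $m$ noisy linear questions about a customer's ideal point and then offers $k$ products. Cao and Hu find that the two instruments are substitutes under a Gaussian prior, and they argue that this extends to general priors. We determine how much of it extends.

For every $m\ge1$ we construct a high-dimensional prior with bounded support under which $m$ questions and two products remove nearly all expected loss. Under the same prior, no adaptive policy removes more than a small fraction with $m$ questions and one product, or with $m-1$ questions and a prescribed number of products.

One quantitative link survives. Suppose that ideal points lie in a ball of radius $R$, that answers have noise level $\sigma$, and that $m$ questions with $k\ge2$ products reduce expected squared mismatch by $wR^2$. If $R/\sigma$ exceeds a suitable power of $k/w$, then $m$ questions with one product reduce it by at least a constant times $w^2R^2/(k\log^2(R/\sigma))$. This order is best possible for every $m$, provided that $w$ is bounded away from one and the power is allowed to depend on $m$.

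## 1. Introduction

A conversational shopping agent can improve a match by asking another question or by showing another product. Its designer needs to know how these two investments interact. If they are substitutes, each can be evaluated separately, and together they are worth at most the sum of their separate values. If they are complements, a test that varies one instrument at a time can find both useless even though the pair is very valuable.

Cao and Hu (2026) formalize this choice and conclude that questions and products are substitutes. For general priors, their Proposition 8(ii) bounds the value of a larger assortment by the uncertainty that remains after questioning. That bound falls as the conversation proceeds. It is correct, but it leaves open whether the value itself falls, or at least cannot rise much. We show that under optimal policies the value can rise from almost nothing to almost the entire prior uncertainty. We also find the exact order of the restriction that remains when tastes are bounded.

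**Model.** The agent chooses $m$ unit directions adaptively and observes the ideal point along each, with Gaussian noise of variance $\sigma^2$. It then offers $k$ products, and the customer takes the nearest one. Let $G(m,k)$ be the largest achievable reduction in expected squared distance, relative to recommending the prior mean.

**Results.** Under a Gaussian prior, $G(m,k)\le G(m,1)+G(0,k)$. Beyond that case we prove the following.

First, every prior supported in a ball of radius $R$ satisfies, for all $m,k\ge1$,
$$
G(m,k)\le CR\sqrt{k\,\bigl(G(m,1)+\sigma^2\bigr)}\;\log(e+R/\sigma),
$$
where $C$ is a universal constant. The bound does not depend on the dimension or on the length of the conversation.

Second, the square root, the dependence on $k$, and the logarithm are simultaneously sharp for every $m\ge 1$ and $k\ge2$. This holds when $R/\sigma$ is sufficiently large, the dimension is unrestricted, and the target gain is bounded away from $R^2$.

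Third, letting $R/\sigma$ grow gives priors under which all $m$ questions and both of two products are essential. For these priors the bound in Proposition 8(ii) of Cao and Hu is nearly attained. Their finite-variance assumption therefore implies neither substitutability nor any constant-factor version of it.

## 2. Literature Review

Our results connect to three streams of work.

**AI-assisted purchasing.** Cao and Hu (2026) is the closest work, and we use their model without modification. Dong et al. (2026) jointly optimize the precision of one message and the size of a recommendation set under a uniform prior on the sphere. They identify when both instruments are used. We study the extreme interaction over priors, and we know of no earlier bound of this kind for the model.

**Substitutes and complements in information.** Jones and Ostroy (1984) relate the value of flexibility to the prospect of learning. Börgers et al. (2013) and Chen and Waggoner (2016) study when given signals are complements, a standard example being two bits whose parity is the state. Our construction also hides a valuable direction behind a key that is worthless alone. The additional difficulty is that the agent designs its own signals. It may mix the key with the valuable attributes in any linear proportion, and such mixed questions do recover some value. Our results measure how much.

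**Linear measurements.** Hall and Li (1993) and Leeb (2013) show, under regularity conditions, that conditional means are nearly linear given most projections of a high-dimensional vector. We need to control every projection, including adaptively chosen ones. Two known ingredients enter our construction. One is the ternary doubling measure of Kahane (1969). The other is the spike-plus-noise instance of Price and Woodruff (2013), together with their observation that information about the spike grows at most geometrically with the number of adaptive measurements. We prove the versions of these facts that we use.

## 3. Model

The ideal point $\theta\in\mathbb R^d$ has a prior with mean $\mu_0$ and covariance $\Sigma_0$. In round $t=1,\dots,m$, the agent chooses a unit vector $y_t$ as a function of earlier answers and observes
$$
y_t^\top\theta+\sigma\xi_t .
$$
Here $\sigma>0$, and the $\xi_t$ are independent standard normal variables. The agent then offers products $a_1,\dots,a_k\in\mathbb R^d$.

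**Gain.** The gain of a policy is $\operatorname{tr}\Sigma_0-\mathbb E\min_j\|\theta-a_j\|^2$, and $G(m,k)$ is its supremum over policies. Thus $G(0,1)=0$ and $G(m,k)\le\operatorname{tr}\Sigma_0$. With one product, the best recommendation is the posterior mean $\mu_m$, and the gain is $\mathbb E\|\mu_m-\mu_0\|^2$.

In the notation of Cao and Hu, a policy with optimal assortments gains $2\,\mathrm{VOS}(m)+2\,\mathrm{VOA}(k;m)$. The two terms measure the value of solicitation and the value of assortment breadth.

**A projection bound.** Let $B$ be the orthogonal projection onto the span of the products. Since $\|\theta-a_j\|\ge\|(I-B)\theta\|$ for each $j$,
$$
\|\theta\|^2-\min_j\|\theta-a_j\|^2\le\|B\theta\|^2. \tag{1}
$$

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They are universal unless subscripts indicate a dependence.

## 4. Analysis

We begin with the Gaussian case and then give a guarantee for every bounded prior. All proofs are in the appendices.

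### 4.1. The Gaussian Benchmark

**Proposition 1 (Gaussian Substitutability).** *Under a Gaussian prior, $G(m,k)-G(m,1)\le G(0,k)$ for all $m\ge0$ and $k\ge1$.*

The left side is the value of breadth after the conversation, and the right side is its value before. This elementary inequality is the sense of substitutability that we test. It holds because every Gaussian posterior is less dispersed than the prior. Under other priors, an answer can concentrate diffuse uncertainty onto a single direction, which two products then cover well.

### 4.2. A Guarantee for Bounded Priors

**Proposition 2 (What Survives under Bounded Priors).** *Suppose the prior is supported in a ball of radius $R$. For all $m,k\ge1$,*
$$
G(m,k)\le CR\sqrt{k\,\bigl(G(m,1)+\sigma^2\bigr)}\;\log(e+R/\sigma).
$$

A conversation that is valuable for $k$ products can therefore be turned into one that has some value for a single product. The proof changes only the last question, by tilting it in a random direction.

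If the best assortment depends on the last answer, then this dependence must appear at some scale between $\sigma$ and $R$. A tilt of the matching size makes the answer correlate with the customer's position inside the assortment. The logarithm counts the candidate scales.

## 5. The Limits of Substitutability

The next result shows that Proposition 2 cannot be improved by more than a constant factor in the high signal-to-noise regime.

**Proposition 3 (Extremal Priors).** *Let $m\ge1$ and $0<\epsilon\le1/2$. There are constants $C_\epsilon$, $C_{m,\epsilon}$, and $c_m$ with the following property. Suppose that $k\ge2$, $0<w\le1-\epsilon$, and*
$$
R/\sigma\ge(k/w)^{C_{m,\epsilon}}. \tag{2}
$$
*Then there is a prior with a bounded density, supported in a ball of radius $R$ in dimension $d\le R/\sigma$, such that:*

*(i) $G(m,k)\ge wR^2$;*

*(ii) $G(m,1)\le C_\epsilon\dfrac{w^2R^2}{k\log^2(R/\sigma)}$;*

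*(iii) $G(m-1,K)\le K(\sigma/R)^{c_m}R^2$ for every $K\ge1$.*

The constant in part (ii) does not depend on $m$. Only the threshold (2) does. Combining this result with Proposition 2 determines the worst case.

**Corollary 1 (Sharp Frontier).** *Under the hypotheses of Proposition 3, consider all priors, in any dimension, that are supported in a ball of radius $R$ and satisfy $G(m,k)\ge wR^2$. Over this class,*
$$
c\,\frac{w^2R^2}{k\log^2(R/\sigma)}\;\le\;\inf G(m,1)\;\le\;C_\epsilon\,\frac{w^2R^2}{k\log^2(R/\sigma)} .
$$

**Corollary 2 (Near-Perfect Complements).** *For every $m,K\ge1$, $\sigma>0$, and $0<\epsilon\le1/2$, there is a prior on some $\mathbb R^d$, with bounded density and bounded support, such that*
$$
G(m,2)\ge(1-\epsilon)\operatorname{tr}\Sigma_0,\qquad
G(m,1)\le\epsilon\operatorname{tr}\Sigma_0,\qquad
G(m-1,K)\le\epsilon\operatorname{tr}\Sigma_0 .
$$

Take $K\ge2$ and any policy whose two-product gain is at least $(1-\epsilon)\operatorname{tr}\Sigma_0$, such as an optimal one. After every round $t<m$, we have $\mathrm{VOA}(2;t)\le\frac\epsilon2\operatorname{tr}\Sigma_0$. After the last round, $\mathrm{VOA}(2;m)\ge\frac{1-2\epsilon}2\operatorname{tr}\Sigma_0$. A single question thus raises the value of a second product to nearly its largest possible level.

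### 5.1. How the Construction Works

We give the intuition here and the formal construction in Appendix B.

**Keys and tastes.** Each customer has a *key*, stored in attributes of negligible variance, and a *taste* $x$. For an active customer, the key narrows the taste down to about $k$ possibilities, which come in opposite pairs. Reading the key therefore makes $k$ products valuable but leaves the mean taste at zero. The key is a function of the squared norm of $m$ attributes, so reading it takes all $m$ questions.

**Many scales.** The agent can mix a small multiple of the taste into a question about the key. This shifts the key in opposite directions for opposite tastes. The shift is visible only where the key distribution has features of the same size as the shift. We split active customers into $J$ groups, with $J$ of order $\log(R/\sigma)$, and give each group its features at a different scale. A mixed question then exposes essentially one group.

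**A crowd.** Passive customers have taste zero. Their keys overlap with each group at that group's own scale, although the groups can be told apart at the finest scale. The posterior probability of the exposed group therefore stays of order $w/J$. Only an amount of order $w/J$ of mean taste is revealed, spread over about $k$ orthogonal directions. The resulting gain is of order $w^2/(kJ^2)$.

## 6. Conclusion

Substitutability between questions and products depends on the shape of the prior. Under bounded priors, the two instruments can be nearly perfect complements. At high signal-to-noise ratios, their interaction is limited by Proposition 2, and that limit is sharp up to constants.

Our extremal priors are artificial and high-dimensional, and we have not optimized the power in (2). We do not determine the worst case in a fixed dimension or at moderate signal-to-noise ratios. The comparison also holds the number of questions fixed. In the example with $k=2$, one further question could resolve the sign of the taste. It remains open which natural non-Gaussian families satisfy Proposition 1 up to a constant factor.

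## Appendix A. Proofs for Section 4

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### Proof of Proposition 1

Under $\mathcal N(0,\Sigma)$, the gain from $k$ products without questions is
$$
\sup_{a_1,\dots,a_k}\mathbb E\max_j\bigl(2a_j^\top\theta-\|a_j\|^2\bigr).
$$
The integrand is convex in $\theta$. By Jensen's inequality, this gain is nondecreasing in $\Sigma$ in the semidefinite order. Every posterior is Gaussian with covariance at most $\Sigma_0$. Hence any policy gains at most $\mathbb E\|\mu_m-\mu_0\|^2+G(0,k)\le G(m,1)+G(0,k)$. ∎

### Proof of Proposition 2

We first treat one question and a centered prior with $\|\theta\|\le1$. Put $\Gamma=G(1,1)$ and $\delta^2=k(\Gamma+\sigma^2)$. We claim that
$$
G(1,k)\le C\delta\log(e+1/\sigma). \tag{3}
$$
We may assume $\delta\le1$, and hence $\sigma\le1$.

Let $\lambda$ be the largest eigenvalue of $\Sigma_0$. Asking along its eigenvector and estimating linearly gives $\Gamma\ge\lambda^2/(\lambda+\sigma^2)\ge\lambda-\sigma^2$. Thus $k\lambda\le\delta^2$.

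Fix a question $y$, and write $X=y^\top\theta$ and $z=X+\sigma\xi$. By (1), it suffices to bound $\mathbb E\|B(z)\theta\|^2$ when each $B(z)$ is an orthogonal projection of rank at most $k$. Split $\theta=\theta'+\theta''$, where $\theta'$ is the projection onto the eigenspaces of $\Sigma_0$ with eigenvalues at least $\sigma^2$. These span a subspace of dimension at most $\sigma^{-2}$.

**Step 1: small eigenvalues.** The density of $z$ given $\theta$ is at most $1/(\sqrt{2\pi}\sigma)$, and $\mathbb E\|B(t)\theta''\|^2\le k\sigma^2$ for each fixed $t$. Splitting at $|z|=k^{-1/2}$ and using Chebyshev's inequality gives
$$
\mathbb E\|B(z)\theta''\|^2\le\frac{2k^{-1/2}}{\sqrt{2\pi}\,\sigma}\,k\sigma^2+k(\lambda+\sigma^2)\le3\delta .
$$

**Step 2: tilted questions.** Let $g$ be an independent standard Gaussian vector in the subspace containing $\theta'$. For $s\ge\sigma^2$, set
$$
z_s=(y+\sqrt s\,g)^\top\theta+\sqrt{6s}\,\xi .
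$$
The variable $\sigma^2\|g\|^2$ has mean at most $1$ and variance at most $2\sigma^2$. It is therefore at most $2$ except with probability $2\sigma^2$. When it is at most $2$, we have $\sigma^2\|y+\sqrt s\,g\|^2\le6s$. In that case $z_s$ can be simulated by asking the unit question in direction $y+\sqrt s\,g$, rescaling the answer, and adding noise. Consequently,
$$
\mathbb E\bigl\|\mathbb E[\theta\mid z_s,g]\bigr\|^2\le\Gamma+2\sigma^2\le2\delta^2/k. \tag{4}
$$

**Step 3: interpolation across scales.** Define $B_s(t)=\mathbb E\,B(t+\sqrt s\,\xi)$, with derivatives $B_s'$ and $B_s''$ in $t$. Then $\partial_sB_s=\frac12B_s''$, and the Frobenius norm of $B_s'(t)$ is at most $\sqrt{k/s}$. Put $v=7+\|\theta'\|^2\in[7,8]$ and
$$
f(s)=\mathbb E\bigl[v^{-1}\,\theta'^\top B_{sv}(X)\,\theta'\bigr].
$$
Given $\theta$, the variable $z_s$ is normal with mean $X$ and variance $s(v-1)$. Gaussian integration by parts in $g$ gives
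$$
\mathbb E\bigl[\theta'^\top B_s'(z_s)\,g\bigr]
=\sqrt s\;\mathbb E\bigl[\theta'^\top B_{sv}''(X)\,\theta'\bigr]
=2\sqrt s\,f'(s).
$$

Given $\theta$, split $g$ into its component along $\theta'$ and the remainder. The remainder is centered and independent of both that component and $z_s$. Each of the two parts contributes at most $k/s$ to $\mathbb E\|B_s'(z_s)g\|^2$. In the left side of the last display we may replace $\theta'$ by $\mathbb E[\theta'\mid z_s,g]$. The Cauchy–Schwarz inequality and (4) then give
$$
|f'(s)|\le\delta/s .
$$

**Step 4: the endpoints.** The matrices $B(t)$ are positive semidefinite. The $\mathcal N(0,\sigma^2)$ density is at most $\sqrt v$ times the $\mathcal N(0,v\sigma^2)$ density. Hence $\mathbb E\|B(z)\theta'\|^2\le Cf(\sigma^2)$.

Since $|X|\le1$, the $\mathcal N(X,v)$ density is at most $C$ times the $\mathcal N(0,16)$ density. Hence $B_v(X)\preceq CB_{16}(0)$, and $f(1)\le Ck\lambda\le C\delta^2$. Integrating Step 3 gives $f(\sigma^2)\le C\delta^2+2\delta\log(1/\sigma)$. Together with Step 1, this proves (3).

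**Step 5: longer conversations.** Fix a policy. Let $G_H$ denote the optimal gain computed under the posterior after the first $m-1$ rounds, and put $V=\mathbb E\|\mu_{m-1}-\mu_0\|^2$. The policy gains at most $V+\mathbb E\,G_H(1,k)$. Choosing the last question for a single product instead shows that
$$
V+\mathbb E\,G_H(1,1)\le G(m,1).
$$
A nearly optimal last question can be chosen measurably from a countable dense set, because gains are continuous in the question.

Each centered posterior is supported in a ball of radius $2R$. Apply (3) to it after rescaling, and then use Jensen's inequality. Finally, $V\le G(m,1)\le R\sqrt{G(m,1)}$ because $G(m,1)\le R^2$. ∎

## Appendix B. Proofs for Section 5

### B.1. Parameters

Rescale $\theta$ and $\sigma$ together so that $R=1+\epsilon/4$. Set $\tau=\epsilon/12$ and $q=\lfloor k/2\rfloor$. Let $p=4w$ if $w\le1/8$, and let $p=1-\epsilon/10$ otherwise. In both cases, $p\le8w$ and $1-p\ge\epsilon/10$.

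Let $\beta=2\sqrt{1/12}+\sqrt{1/6}<1$, and let $h$ be the least positive integer with $2\beta^h/(1-\beta^h)\le\epsilon/10$. Let $M=hJ$ be the largest multiple of $h$ for which $N=3^{6M}+1$ satisfies $N^{32}\le1/\sigma$. Define
$$
D=Nq,\qquad b=\sqrt D/\tau,\qquad T=N^{-22}.
$$
Then $J\ge c_\epsilon\log(R/\sigma)$ and $N\ge c_\epsilon\sigma^{-1/32}$.

We call a quantity *negligible* if it is at most a constant depending on $(m,\epsilon)$ times $N^{-c}$, where $c>0$ depends only on $m$. By choosing the power in (2) large enough, we may assume the following:

- $N$ is larger than any given constant depending on $(m,\epsilon)$.
- $3^M\ge2\sqrt q/\tau$, so that $\sqrt D\le b\le3^{4M}\le N$.
- Each of the finitely many negligible quantities below is at most $\epsilon w^2/(100kJ^2)$.

### B.2. A Key on the Circle

Let $\omega$ be the function of period one that equals $3/2$ on $[1/3,2/3)$ and $3/4$ on the rest of $[0,1)$. For $n\in\mathbb Z$, define
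$$
\rho_n(s)=\prod_{1\le i\le\min(n,M)}\omega(3^{i-1}s),
$$
with an empty product equal to one. For $0\le n\le M$, this is the density on $[0,1)$ under which the first $n$ ternary digits have law $(\frac14,\frac12,\frac14)$ and the later digits are uniform, all independently.

An *$n$-cell* is an interval $[j3^{-n},(j+1)3^{-n})$ with $j\in\mathbb Z$. On each $n$-cell, $\rho_n$ is constant and equals the average of $\rho_M$. Moreover,
$$
\rho_n(s)\le(3/2)^{|n-n'|}\rho_{n'}(s),\qquad
\rho_n(s)\le6\bigl(1+3^n|s-s'|\bigr)\rho_n(s'). \tag{5}
$$
The first inequality is immediate. For the second, take the largest integer $n'\le n$ with $|s-s'|<3^{-n'}$. The $i$th factor jumps only at points $j3^{-i}$ with $3\nmid j$. So at most one factor with index at most $n'$ differs between $s$ and $s'$. The ratio is thus at most $2^{1+n-n'}\le2\cdot3^{n-n'}$, which gives the claim.

The *color* of the $n$-cell with index $j$ is $j\bmod N$. Index the standard basis of $\mathbb R^D$ as $e_{\ell,i}$, with $\ell\in\mathbb Z_N$ and $1\le i\le q$. The *circle model* draws a key $s\in\mathbb T=\mathbb R/N\mathbb Z$ and a taste $x\in\mathbb R^D$ as follows.

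- With probability $1-p$, the customer is *passive*. The key has density $\rho_M/N$, and $x=0$.
- With probability $p$, the customer is *active*. A level $n$ is drawn uniformly from $\{h,2h,\dots,Jh\}$, and the key has density $\rho_n/N$. The taste $x$ is uniform on $\{\pm e_{\ell,i}:1\le i\le q\}$, where $\ell$ is the color of the $n$-cell containing the key.

At each level the color is uniform on $\mathbb Z_N$. Indeed, $\lfloor s\rfloor$ is uniform and independent of the fractional part of $s$, and $3^n$ is invertible modulo $N$. Hence the law $\pi$ of $x$ is uniform on its nonzero values, and $\mathbb E\,xx^\top=pI/D$.

Let $F_x$ be the density of $s$ given $x$, relative to the uniform law on $\mathbb T$. We have $F_x=F_{-x}$ and $F_x\le N(3/2)^M\le N^2$. Finally, put $u=bx+\gamma$, where $\gamma$ is an independent standard Gaussian vector in $\mathbb R^D$.

**Lemma 1 (One Mixed Reading).** *In the circle model, fix $g\in\mathbb R^D$ and let $Y=s+g^\top u\bmod N$. Then*
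$$
\mathbb E\bigl\|\mathbb E[x\mid Y]\bigr\|^2\le C_\epsilon\frac{w^2}{kJ^2}+2\cdot3^{-M}.
$$

*Proof.* Put $\nu=\|g\|$. If $\nu=0$, the conditional mean vanishes by symmetry.

Suppose $\nu>3^M$. Given $(s,x)$, the wrapped normal density of $Y$ is at most $1/N+1/\nu\le2\cdot3^{-M}$. Let $v(Y)$ be a unit vector in the direction of $\mathbb E[x\mid Y]$. Then
$$
\mathbb E\|\mathbb E[x\mid Y]\|^2\le\mathbb E\bigl(v(Y)^\top x\bigr)^2\le2\cdot3^{-M}\,Np/D\le2\cdot3^{-M}.
$$

Now suppose $0<\nu\le3^M$, and choose $n_*\in\mathbb Z$ with $\nu\le3^{-n_*}<3\nu$. Let $f$ be the density of $Y$. Counting only passive customers whose key lies in the $n_*$-cell containing $y$ gives
$$
f(y)\ge c\,(1-p)\,\rho_{n_*}(y)/N .
$$
For a vector-valued function $H$ on $\mathbb T$, write $\|H\|_*^2=\int_{\mathbb T}\|H(y)\|^2N/\rho_{n_*}(y)\,dy$.

Define $c_{\ell,i}=b\,g^\top e_{\ell,i}/\nu$, so that $\sum_{\ell,i}c_{\ell,i}^2=b^2$. Let $\chi_c(t)=\varphi(t-c)-\varphi(t+c)$. For an $n$-cell $Q\subset\mathbb R$ of color $\ell$, set
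$$
\Delta_{Q,i}(y)=\frac{\rho_n(Q)}{2N\nu}\int_Q\chi_{c_{\ell,i}}\!\Bigl(\frac{y-s}\nu\Bigr)\,ds,
$$
where $\rho_n(Q)$ is the value of $\rho_n$ on $Q$. Let $H_n$ be the function whose $(\ell,i)$ coordinate is $q^{-1}\sum_Q\Delta_{Q,i}$, summed over all $n$-cells of color $\ell$ in $\mathbb R$. Then $f(y)\,\mathbb E[x\mid Y=y]=\frac pJ\sum_nH_n(y)$, with $n$ ranging over the $J$ levels. Therefore,
$$
\mathbb E\|\mathbb E[x\mid Y]\|^2\le\frac{Cp^2}{(1-p)J^2}\Bigl(\sum_n\|H_n\|_*\Bigr)^2. \tag{6}
$$

Fix a level $n$ and put $r=|n-n_*|$. Distinct $n$-cells of the same color are separated by at least $(N-1)3^{-n}\ge3^{5M}\ge\nu b$. So the weights
$$
W_Q(y)=1+\bigl(\operatorname{dist}(y,Q)/(\nu b)\bigr)^2
$$
satisfy $\sum_Q1/W_Q(y)\le C$ within each color. The Cauchy–Schwarz inequality and periodicity give
$$
\|H_n\|_*^2\le\frac C{q^2}\sum_{i}\sum_{Q\subset[0,N)}I_{Q,i},
\qquad
I_{Q,i}=\int_{\mathbb R}\Delta_{Q,i}^2\,W_Q\,\frac N{\rho_{n_*}}\,dy. \tag{7}
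$$

To bound $I_{Q,i}$, write $c=c_{\ell,i}$ for the rest of this proof. Let $\psi$ be either $\chi_c$ or its primitive $\Phi(t-c)-\Phi(t+c)$. In both cases $|\psi(t)|\le C\min(1,|c|)\,e^{-(|t|-|c|)_+}$. Since $|c|\le b$ and $b\ge1$,
$$
\int\psi(t)^2(1+|t|)(1+t^2/b^2)\,dt\le Cc^2 .
$$
Let $s$ lie in the closure of $Q$, and put $t=(y-s)/\nu$. Then $W_Q(y)\le1+t^2/b^2$, and (5) gives $1/\rho_{n_*}(y)\le C(3/2)^r(1+|t|)/\rho_n(Q)$. It follows that
$$
\int\psi\Bigl(\frac{y-s}\nu\Bigr)^2W_Q(y)\frac N{\rho_{n_*}(y)}\,dy\le\frac{CN\nu\,c^2(3/2)^r}{\rho_n(Q)} .
$$

We use this bound in two ways. We can apply Minkowski's inequality to the integral defining $\Delta_{Q,i}$, or we can evaluate that integral through the primitive at the two endpoints of $Q$. Taking the better result gives
$$
I_{Q,i}\le C\,\frac{\rho_n(Q)|Q|}N\,c^2\,(3/2)^r\min\Bigl(\frac{|Q|}\nu,\frac\nu{|Q|}\Bigr)
\le C\,\frac{\rho_n(Q)|Q|}N\,c^2\,2^{-r}.
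$$
Over the cells of one color in $[0,N)$, the masses $\rho_n(Q)|Q|/N$ sum to $1/N$. Thus (7) yields
$$
\|H_n\|_*^2\le\frac{C\,2^{-r}b^2}{Nq^2}=\frac{C\,2^{-|n-n_*|}}{\tau^2q}.
$$
The sum in (6) is therefore at most $C/(\tau\sqrt q)$. Since $p\le8w$, $1-p\ge\epsilon/10$, and $q\ge k/3$, the lemma follows. ∎

### B.3. Three Gaussian Estimates

The following elementary facts let us pass from one reading to $m$ adaptive questions.

**Lemma 2 (Gaussian Estimates).**

*(a) Let $Z$ be normal with variance $L^2>0$. The joint law of $(\operatorname{sgn}Z,\lfloor Z^2/T\rfloor)$ and $Z^2\bmod T$ is within total variation $C\sqrt T/L$ of the law in which the last variable is uniform and independent of the first two. Consequently, if a Gaussian vector $S$ has variance at least $L^2$ in some direction, then $\|S\|^2\bmod T$ is within $C\sqrt T/L$ of uniform.*

*(b) Let $u$ be Gaussian with identity covariance. Let $\Lambda$ be affine with gradient $g\ne0$, and let $\Xi$ be a polynomial of degree at most two. The laws of $\Lambda(u)$ and $\Lambda(u)+\Xi(u)$ are within total variation $C\|\Xi(u)\|_{L^2}/\|g\|$.*

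*(c) Let $z_1,\dots,z_m$ be independent standard normal variables, and let each vector $g_t$ be a function of $z_1,\dots,z_{t-1}$. Put $X=\sum_tz_tg_t$ and $L=\max_t\|g_t\|$. Then $\mathbb E[(L/\|X\|)^{1/2};L>0]\le mC^m$.*

*Proof.* (a) Let $\psi$ be the density of $Z$. For each sign, $Z^2$ has subdensity $\psi(\pm\sqrt v)/(2\sqrt v)$. Its mass on $[0,T)$ is at most $C\sqrt T/L$. Its variation on $[T,\infty)$ is at most $C/(L\sqrt T)$, because $\psi$ is unimodal and bounded by $1/L$. Replacing it by its averages on the intervals $[jT,(j+1)T)$ therefore changes it by at most $C\sqrt T/L$ in $L^1$. For a vector, use principal axes and condition on all coordinates except the one with the largest variance.

(b) Normalize so that $\|g\|=1$ and $\Lambda(u)=\xi$ is standard normal. Condition on the components of $u$ orthogonal to $g$. Then $\Xi$ is a quadratic in $\xi$. Let $\eta$ be the sum of the absolute values of its coefficients, so that $\mathbb E\eta\le C\|\Xi\|_{L^2}$.

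It suffices to bound the conditional distance by $C\eta$ when $\eta$ is small. On $\{|\xi|\le\eta^{-1/2}\}$, we have $|\Xi|\le\eta(1+\xi^2)\le2$ and $|\Xi'|\le2\eta(1+|\xi|)\le1/2$. A change of variables bounds the distance by
$$
\mathbb P(|\xi|>\eta^{-1/2})+\int_{|\xi|\le\eta^{-1/2}}\bigl|\varphi(\xi)-\varphi(\xi+\Xi)(1+\Xi')\bigr|\,d\xi\le C\eta .
$$

(c) For real $z_0$ and standard normal $z$, we have $\mathbb E|z-z_0|^{-1/2}\le C(1+|z_0|)^{-1/2}$. Splitting a fixed vector $a$ into its parts parallel and orthogonal to $g$ gives
$$
\mathbb E\|a+zg\|^{-1/2}\le C\max(\|a\|,\|g\|)^{-1/2}.
$$
Apply this conditionally in rounds $m,m-1,\dots,t$ to obtain $\mathbb E[(\|g_t\|/\|X\|)^{1/2};g_t\ne0]\le C^m$. Now sum over $t$. ∎

### B.4. The Prior and Its Adaptive Policies

Under a reference law $P^\circ$, let $x\sim\pi$, $S\sim\mathcal N(0,I_m)$, and $\gamma\sim\mathcal N(0,I_D)$ be independent. Put $s=N\|S\|^2/T$, and regard $F_x$ as a function of period $N$. Define
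$$
dP=\kappa^{-1}F_x(s)\,dP^\circ,\qquad \theta=\bigl(N^{-2}S,\;x+\gamma/b\bigr)\in\mathbb R^{m+D},
$$
where $\kappa$ is the normalizing constant. As before, $u=bx+\gamma$.

Lemma 2(a) gives $|\kappa-1|\le CN^2\sqrt T$. It also shows that the law of $(s\bmod N,x)$ under $P$ is within total variation $CN^2\sqrt T$ of the circle model. In particular, $P\le2N^2P^\circ$.

Under $P$, the vector $\theta$ is centered, $\gamma$ is independent of $(x,S)$, and
$$
\mathbb E\|N^{-2}S\|^2\le2m/N^2. \tag{8}
$$
We first analyze $P$, and we truncate it to a ball at the end.

**Normal form.** Consider a policy whose products lie in a bounded set. Since $\sigma>0$, arbitrarily small changes to the questions cause arbitrarily small changes, in total variation, to the joint law of $\theta$ and the answers. For upper bounds on the gain, we may therefore assume that the $S$-parts of the questions are linearly independent along every history.

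We then give the agent noiseless answers. It can simulate the noise itself, and conditioning on its private randomness leaves a deterministic policy. Applying Gram–Schmidt to the $S$-parts turns the answers into the equivalent sequence
$$
z_t=o_t^\top S+g_t^\top u,\qquad t=1,\dots,m .
$$
The vectors $o_t$ are orthonormal, and $(o_t,g_t)$ depends only on $z_1,\dots,z_{t-1}$.

Let $A=A(z)$ be the matrix with rows $g_t^\top$, and put $L=\max_t\|g_t\|$. Under $P^\circ$ and given $(x,u)$, the variables $o_t^\top S$ are independent standard normals. Also $\|S\|^2=\|z-Au\|^2$. Writing $\varphi$ for the standard normal density in any dimension, we find that $(x,u,z)$ has the following density under $P$:
$$
\kappa^{-1}\,\pi(x)\,\varphi(u-bx)\,\varphi(z-Au)\,F_x\bigl(N\|z-Au\|^2/T\bigr). \tag{9}
$$

The next two lemmas treat histories with large and small $L$ separately.

**Lemma 3 (Blurred Keys).** *For any policy in normal form and any orthogonal projections $B(z)$ of rank at most $K$,*
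$$
\mathbb E\bigl[\|B(z)(0,x)\|^2;\,L>N^{-8}\bigr]\le K\cdot(\text{negligible}).
$$

*Proof.* Under $P^\circ$ and given $(x,z)$, the vector $\gamma$ is Gaussian with covariance $(I+A^\top A)^{-1}$. Thus $S$ is Gaussian, and its largest variance is $\|A\|^2/(1+\|A\|^2)$, where $\|A\|\ge L$ is the operator norm. If $L>N^{-8}$, Lemma 2(a) gives
$$
\mathbb E^\circ[F_x(s)\mid x,z]\le1+CN^2\sqrt T\,N^8\le2 .
$$
On this event, the law of $(x,z)$ under $P$ is at most four times its law under $P^\circ$.

Let $\hat\iota(z)$ be the most likely index of a nonzero $x$ under $P^\circ$. Since the diagonal of $B(z)$ is nonnegative and sums to at most $K$,
$$
\mathbb E^\circ\|B(z)(0,x)\|^2\le K\,P^\circ(x=\pm e_{\hat\iota}).
$$
It remains to show that this probability is negligible. The argument is a variant of the information bound of Price and Woodruff (2013).

Condition on $S$, which is independent of $(x,\gamma)$ under $P^\circ$. Then $z$ is a function of $m$ readings $Y_t=v_t^\top u$, where the $v_t$ are orthonormal and depend only on earlier readings. Given $x$, these readings have density $\prod_t\varphi(Y_t-c_t(x))$, where $c_t(x)=b\,v_t^\top x$. For every fixed sequence of earlier readings, $\sum_x\pi(x)c_t(x)^2\le\tau^{-2}$.

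Put $\lambda=D^{2^{-m}}$ and $\lambda_t=\lambda^{2^{t-1}}$. If $|c_t(x)|\le\lambda_t$, then $\varphi(\,\cdot-c_t(x))$ is at most $C\lambda_t$ times the centered Cauchy density of scale $\lambda_t$, which does not depend on $x$. So the probability that $t$ is the first round with $|c_t(x)|>\lambda_t$ is at most
$$
C^{t-1}\lambda_1\cdots\lambda_{t-1}/(\tau\lambda_t)^2\le C^m/(\tau^2\lambda).
$$
The probability that no such round occurs and $x=\pm e_{\hat\iota}$ is at most $C^m\lambda_1\cdots\lambda_m/D=C^m/\lambda$. Since $D\ge N$, the sum of these bounds is negligible. ∎

**Lemma 4 (Precise Keys).** *For any policy in normal form,*
$$
\mathbb E\bigl[\|\mathbb E[x\mid z]\|^2;\,L\le N^{-8}\bigr]\le C_\epsilon\frac{w^2}{kJ^2}+(\text{negligible}).
$$

*Proof.* For a finite measure $\mu$ on pairs $(x,z)$, define
$$
V(\mu)=\sup_{\|v(\cdot)\|\le1}\int\bigl(2v(z)^\top x-\|v(z)\|^2\bigr)\,d\mu .
$$
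The supremum is attained at the conditional mean of $x$. The integrand is bounded by $3$ in absolute value, so $V$ is Lipschitz in total variation.

In (9), drop the factor $\kappa^{-1}\le2$, and replace $g_t$ by zero whenever $\|g_t\|>N^{-8}$. The second change does not affect the histories of interest. It therefore suffices to bound $V(\mu)$, where $\mu$ is the resulting marginal measure of $(x,z)$ and now $L\le N^{-8}$ everywhere. We make three changes to $\mu$, each of negligible total variation.

*Step 1: remove the shift from the Gaussian factor.* Given $u$, the relative entropy between the densities $\varphi(z-Au)$ and $\varphi(z)$ is at most $mN^{-16}\|u\|^2/2$, by the chain rule. We have $\mathbb E^\circ\|u\|^2\le2N^2$ and $F_x\le N^2$. By Pinsker's inequality, replacing $\varphi(z-Au)$ by $\varphi(z)$ costs at most $C_mN^{-5}$. The weight $F_x$ now multiplies a law under which $z$ is standard normal and independent of $(x,u)$.

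*Step 2: linearize the key.* Put $X=\sum_tz_tg_t$, and define
$$
\tilde z_m=\operatorname{sgn}(z_m)\sqrt{T\lfloor z_m^2/T\rfloor},\qquad
\tilde X=X+(\tilde z_m-z_m)g_m .
$$
Note that $|\tilde z_m-z_m|\le\sqrt T$. Fix $(x,z)$, and let $u\sim\mathcal N(bx,I)$. Consider the two polynomials
$$
\|z-Au\|^2\qquad\text{and}\qquad\|z\|^2-2\tilde X^\top u .
$$
They differ from $\|z\|^2-2X^\top u$ by $\|Au\|^2$ and $-2(\tilde z_m-z_m)g_m^\top u$, respectively. Both differences have $L^2$ norm at most $C_m(L^2b^2+\sqrt TLb)\le C_mLN^{-6}$.

If $L=0$, the polynomials coincide. Otherwise, Lemma 2(b) bounds the total variation between their laws by
$$
\min\bigl(1,\;C_mN^{-6}L/\|X\|\bigr)\le C_mN^{-3}(L/\|X\|)^{1/2}.
$$
By Lemma 2(c) and $F_x\le N^2$, replacing the first polynomial by the second inside $F_x$ costs at most $C_m/N$.

*Step 3: make the phase uniform.* The history $z$ is equivalent to the pair
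$$
\zeta=\bigl(z_1,\dots,z_{m-1},\operatorname{sgn}z_m,\lfloor z_m^2/T\rfloor\bigr),\qquad Y=N\|z\|^2/T\bmod N .
$$
The vector $g=2N\tilde X/T$ depends only on $\zeta$, and the weight is now $F_x(Y-g^\top u)$. By Lemma 2(a), making $Y$ uniform and independent of $\zeta$ in the unweighted law costs at most $CN^2\sqrt T$.

After these changes, the measure is a probability law. Given $\zeta$, the pair $(x,Y)$ has density
$$
N^{-1}\pi(x)\int\varphi(u-bx)\,F_x(Y-g^\top u)\,du .
$$
This is exactly the law of $(x,\;s+g^\top u\bmod N)$ in the circle model. Apply Lemma 1 for each $\zeta$, and note that $3^{-M}$ is negligible. ∎

### B.5. Proof of Proposition 3

We prove the three bounds under $P$, for products in the ball of radius $2$, and then truncate.

**The noise component.** Fix a policy in normal form, and let $\Pi$ be the orthogonal projection onto the span of $g_1,\dots,g_m$. Given $(x,S)$, the policy reveals at most $m$ adaptively chosen orthonormal coordinates of $\gamma$. Thus $\mathbb E\|\Pi\gamma\|^2\le m$. Given $(x,S,z)$, the remainder $(I-\Pi)\gamma$ is a centered Gaussian vector with covariance $I-\Pi$. For projections $B(z)$ of rank at most $K$, it follows that
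$$
\mathbb E\|\mathbb E[\gamma\mid z]\|^2\le m,\qquad \mathbb E\|B(z)(0,\gamma)\|^2\le m+K. \tag{10}
$$

**Part (ii).** A single product gains at most $\mathbb E\|\mathbb E[\theta\mid z]\|^2$. By (8), (10), and $b^2\ge N$, this is at most $2\,\mathbb E\|\mathbb E[x\mid z]\|^2$ plus a negligible term. On $\{L\le N^{-8}\}$, apply Lemma 4. On its complement, apply Lemma 3 with $B(z)$ the projection onto the direction of $(0,\mathbb E[x\mid z])$. The total is at most $C_\epsilon w^2/(kJ^2)$.

**Part (iii).** Put a policy with $m-1$ questions in normal form, and append an $m$th question with $\|g_m\|=1$. Then $L\ge1$ on every history. By (1), (8), (10), and Lemma 3, the gain from $K$ products is at most $K$ times a negligible quantity.

**Part (i).** Ask about the $m$ coordinates of $N^{-2}S$. This gives $\hat S=S+N^2\sigma\xi$ with $\xi\sim\mathcal N(0,I_m)$. Put $\hat s=N\|\hat S\|^2/T$. Since $\sigma\le N^{-32}$, we have $\mathbb E^\circ|\hat s-s|\le C_mN^{-7}$.

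If $\hat s$ and $s$ lie in different $M$-cells, then either $3^M|\hat s-s|>N^{-3}$ or $3^Ms$ is within $N^{-3}$ of an integer. By Markov's inequality and Lemma 2(a), this has $P^\circ$-probability at most $C_mN^{-3}$. Since $P\le2N^2P^\circ$, the agent identifies the correct $M$-cell except with negligible probability.

From this cell, the agent chooses a level $\hat n$ maximizing $\rho_{\hat n}(s)$ and computes the corresponding color $\hat\ell$. In the circle model, an active customer of level $n$ is misclassified with probability at most
$$
\sum_{n'\ne n}\int_0^1\sqrt{\rho_n\rho_{n'}}\,ds=\sum_{n'\ne n}\beta^{|n-n'|}\le\frac{\epsilon}{10}.
$$
Under $P$, the event that $x\in\{\pm e_{\hat\ell,i}:i\le q\}$ thus has probability at least $p(1-\epsilon/10)$, less a negligible term. Its two signs are equally likely.

The agent offers products of the form $(0,v)$. For a lower bound on the gain, let the customer choose using only $x$ and the offered products. This choice is independent of $\gamma$, so its expected gain is $\mathbb E[2v^\top x-\|v\|^2]$.

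- If $w\le1/8$, offer $v=0$ and the $q$ vectors $e_{\hat\ell,i}$, a total of $q+1\le k$ products. The customer takes $v=x$ if it is offered, and $v=0$ otherwise. The gain is at least $\frac p2(1-\epsilon/10)\ge1.9w$, less a negligible term.
- If $w>1/8$, offer the $2q\le k$ vectors $\pm e_{\hat\ell,i}$. The gain is $1$ if $x$ is offered and $-1$ otherwise. Its expectation is at least $2(1-\epsilon/10)^2-1\ge1-0.4\epsilon$, less a negligible term.

**Truncation.** The final prior is the law of $\theta$ under $P$, conditioned on the event
$$
\mathcal B=\{\|N^{-2}S\|\le\tau,\ \|\gamma\|\le2\sqrt D\}.
$$
It is centered by symmetry, has a bounded density, and satisfies $\|\theta\|\le1+3\tau=R$. Its dimension is $m+D\le R/\sigma$. By (8) and Chebyshev's inequality, $P(\mathcal B^c)$ is negligible.

Under this prior, projecting products onto the ball of radius $2$ can only help. For such products, the realized gain $\max_j(2a_j^\top\theta-\|a_j\|^2)$ is at most $4\|\theta\|+4$ in absolute value. Conditioning on $\mathcal B$ therefore changes the gain of any such policy by at most $C\sqrt{P(\mathcal B^c)}$, which is negligible.

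The gains in part (i) remain at least $1.5w$ in the first case and $1-\epsilon/2$ in the second. Each is at least $w(1+\epsilon/4)^2=wR^2$. Part (ii) follows from $J\ge c_\epsilon\log(R/\sigma)$. Part (iii) follows from $N\ge c_\epsilon\sigma^{-1/32}$, after reducing the exponent $c_m$ to absorb constants. ∎

### B.6. Proofs of the Corollaries

*Corollary 1.* The upper bound is Proposition 3. If $G(m,k)\ge wR^2$, Proposition 2 gives
$$
G(m,1)\ge\frac{w^2R^2}{C^2k\log^2(e+R/\sigma)}-\sigma^2 .
$$
Under (2), with a sufficiently large power, the term $\sigma^2$ is at most half of the first term. ∎

*Corollary 2.* Apply Proposition 3 with $k=2$ and $w=1-\epsilon$. Then
$$
(1-\epsilon)R^2\le G(m,2)\le\operatorname{tr}\Sigma_0\le R^2,
$$
which gives the first inequality. Parts (ii) and (iii) give the other two once $R$ is sufficiently large. ∎
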